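# A Three-Quarters Law for Knowledge Transfer across Related Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds for forward and backward transfer, across tasks related by a group of transformations, require order $\epsilon^{-2}$ examples from the task that receives the transfer. We determine how far this exponent can be lowered. If the group moves any hypothesis, every learner needs order $\epsilon^{-4/3}$ examples, even when it knows the other tasks exactly. This limit is attained, up to a logarithm, with no assumption on the distribution or the noise. For semialgebraic classes and groups, we classify the minimax excess error with $n$ tasks of $m$ examples each. It is $(nm)^{-1/2}$ if no hypothesis is moved, and $m^{-1/2}$ if a transformation of finite order moves one. In every other case it is $(nm)^{-1/2}+m^{-3/4}$, up to a logarithmic factor. For arbitrary VC classes, we give a combinatorial condition that is necessary and sufficient for beating $m^{-1/2}$, and we show that every exponent between $1/2$ and $3/4$ occurs.

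## 1 Introduction

A continual learner should need less data per task as it sees more tasks. Benavides-Prado and Riddle (2022) studied this goal in the model of Ben-David and Borbely (2008), where the tasks are images of one distribution under a group $\mathcal F$ of transformations of the inputs. Their learner first uses the available tasks to choose an equivalence class of hypotheses. It then minimises empirical error within that class on the task of interest.

Their Theorem 1 (forward transfer) and Theorem 2 (backward transfer) ask for order $d_{max}\,\epsilon^{-2}\log(1/\epsilon)$ examples from that task. Here $d_{max}$ is the largest VC dimension of an equivalence class. Transfer thus lowers the dimension in the bound, but the error still decays like $m^{-1/2}$ in the sample size $m$.

We show that transfer can also change the exponent, and that the limit is $3/4$. Thresholds on the line, with translated tasks, show why. All tasks have their best threshold at the same quantile of the input distribution, so other tasks can reveal that quantile. With $m$ inputs, it can be located within a window of mass $m^{-1/2}$. Using labels to choose inside the window costs $\sqrt{m^{-1/2}/m}=m^{-3/4}$. An equivalence class does not record the quantile, so the two-step learner misses this gain.

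In general, the rate depends on how often a hypothesis can change its value along an orbit $x,fx,f^2x,\dots$. We prove lower and upper bounds in terms of this count. They apply to each fixed class and group. For example, a ReLU network classifier of fixed architecture needs about $\epsilon^{-4/3}$ examples per task when many tasks differ by translations. It needs order $\epsilon^{-2}$ when they differ by rotations.

We make three assumptions. The class and the group are known. The distribution and the transformations of individual tasks are unknown and arbitrary. The learner may keep its samples.

Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the lower bound. Section 5 gives the learner and its analysis. Section 6 classifies the rates, Section 7 gives examples, and Section 8 states what remains open.

## 2 Previous Research

The closest results are the upper bounds of Ben-David and Borbely (2008) and Benavides-Prado and Riddle (2022), which build on Baxter (2000). Aliakbarpour et al. (2024) and Alon et al. (2024) later showed that very small *training* tasks can suffice for choosing a hypothesis space in the realisable case. A new task is then learned within that space in the usual way. Our improvement concerns this last stage, in the agnostic case.

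Hanneke and Kpotufe (2019) derived minimax rates for transfer in terms of transfer exponents. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) proved limits for tasks that share an optimal classifier. In our setting, a classifier that is optimal on one task can be useless on another. Groups of transformations have also been studied for invariant labels (Shao et al., 2022), for one predictor serving all transformed distributions (Montasser et al., 2024), and for realisable learning of a group element (Li, 2026). We know of no earlier classification of rates for $\mathcal F$-related tasks.

Several of our tools are classical. The lower bound uses Le Cam's two-point method, in the spirit of Donoho and Liu (1991). Compton and Valiant (2025) showed that such bounds need not be attainable even in location families. We align tasks by a minimum distance method (Yatracos, 1985), using an enlargement of the $\mathcal H\Delta\mathcal H$ distance of Ben-David et al. (2010). Lemma 1 adapts the telescoping argument behind the Krylov–Bogolyubov theorem. The exponent $3/4$ arises by the same calculation as in Bahadur's (1966) remainder for sample quantiles.

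## 3 Preliminaries and Definitions

Let $\mathcal F$ be a group acting measurably on a space $\mathcal X$. Let $\mathbb H$ be a class of at least two functions $\mathcal X\to\{0,1\}$, closed under $h\mapsto h\circ f$ for $f\in\mathcal F$. Write $D$ for its VC dimension. We say that $f$ *moves* $h$ if $h\circ f\ne h$. As usual, suprema and selections are assumed measurable.

For a distribution $P$ of pairs $(x,y)$, let $Er^P(h)=P(h(x)\neq y)$ and let $f[P]$ be the law of $(fx,y)$. We use the same notation $f[\mu]$ for distributions on $\mathcal X$. Then

$$Er^{f[P]}(h)=Er^P(h\circ f).\tag{1}$$

Tasks $P_1,\dots,P_n$ are *$\mathcal F$-related* if $P_i=f_i[P]$ for some $P$ and some $f_i\in\mathcal F$. By (1), they share the value $\mathrm{opt}=\inf_{h\in\mathbb H}Er^{P_i}(h)$.

**Definition 1.** Given independent samples $S_i\sim P_i^m$, the *minimax excess error* is

$$R(n,m)=\inf_A\ \sup_{P_1,\dots,P_n}\ \Big(\mathbb E\,Er^{P_n}\big(A(S_1,\dots,S_n)\big)-\mathrm{opt}\Big).$$

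The supremum is over $\mathcal F$-related tasks. The learner $A$ may be randomised and may output any classifier.

This describes forward transfer to the latest task. Replacing $P_n$ by an earlier task describes backward transfer, and gives the same value by symmetry.

**Definition 2.** Let $N_j^{h,g}(x)=\#\{0\le i<j: h(g^ix)\ne h(g^{i+1}x)\}$. The *alternation function* and the *alternation density* are

$$a(L)=\max_{h\in\mathbb H,\ g\in\mathcal F,\ x\in\mathcal X}N_L^{h,g}(x),\qquad \theta=\lim_{L\to\infty}\frac{a(L)}L .$$

The function $a$ is nondecreasing and subadditive, so the limit exists and equals $\inf_L a(L)/L$. If some hypothesis is moved then $a(1)=1$. Otherwise $a\equiv0$.

We use three standard facts, in which $C$ is an absolute constant.

**(F1)** Take $k$ independent points, not necessarily identically distributed, and a family of sets of VC dimension $V\geq1$. The largest deviation of an empirical frequency from its mean has expectation at most $C\sqrt{V/k}$. It exceeds its expectation by $t$ with probability at most $e^{-2kt^2}$ (see Boucheron et al., 2013).

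**(F2)** Let $\Delta(h)$ be the empirical error minus the true error, for $k$ independent examples from a distribution with input marginal $\nu$. For $0<s\le1$,

$$\mathbb E\sup_{\nu(h\ne h')\le s}|\Delta(h)-\Delta(h')|\le C\sqrt{\frac{Ds\log(e/s)}k}+C\,\frac{D\log(e/s)}k .$$

This is the local maximal inequality for VC classes (Giné and Guillou, 2001, Proposition 2.1).

**(F3)** If discrete distributions satisfy $\|\sqrt P-\sqrt Q\|_2^2\le 1/(2k)$, then

$$\sum\min(P^k,Q^k)\ge\tfrac12\big(1-\tfrac1{4k}\big)^{2k}\ge \tfrac9{32}$$

(see Tsybakov, 2009, Chapter 2). Suppose also that the excess errors of every classifier under $P$ and $Q$ are nonnegative and sum to at least $\lambda$. Then any learner with $k$ examples has expected excess error at least $9\lambda/64$ under one of the two.

## 4 A Lower Bound for Knowledge Transfer across Related Tasks

We spread a distribution smoothly along an orbit, over about $\sqrt m$ steps. The learner then cannot tell whether the target task has been shifted by one step. It pays for this uncertainty at every alternation.

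**Theorem 1.** *For every pair $(\mathbb H,\mathcal F)$ and all $n,m\ge1$, with $\ell=\lceil\sqrt m\rceil$,*

$$R(n,m)\ge\max\left\{\frac1{15\sqrt{nm}},\ \frac{\sqrt{a(\ell)}}{250\,m^{3/4}}\right\}.$$

*The second bound holds even if the learner is told $P_1,\dots,P_{n-1}$.*

*Proof.* For $0\le\gamma\le1/2$, the two Bernoulli laws $b,b'$ with means $1/2\pm\gamma$ satisfy

$$\|\sqrt b-\sqrt{b'}\|_2^2=2\big(1-\sqrt{1-4\gamma^2}\big)\le8\gamma^2.\tag{2}$$

For the first bound, let all tasks be equal and concentrated on a point where two hypotheses disagree. Give the label mean $1/2\pm\gamma$, with $\gamma=1/(4\sqrt{nm})$. Apply (F3) with $k=nm$ and $\lambda=2\gamma$.

For the second bound, assume $a(\ell)\ge1$ and put $L=4\ell$. Choose $h,f,x$ with $N_L^{h,f}(x)=a(L)$. Let $x_j=f^jx$ for $j\in\mathbb Z$. These points need not be distinct. Let

$$J=\{j:h(x_j)\ne h(x_{j-1})\}.$$

Any $L$ consecutive integers contain at most $a(L)$ elements of $J$, and $\{1,\dots,L\}$ contains exactly $a(L)$. Define

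$$\phi_j=\max\Big\{0,\,1-\frac{\mathrm{dist}(j,[0,L])}L\Big\},\qquad Z=\sum_j\phi_j^2,\qquad w_j=\frac{\phi_j^2}Z,\qquad q=\frac{a(L)}Z .$$

The weights are supported on $3L-1$ consecutive integers, and $L\le Z\le3L$. Therefore

$$\sum_{j\in J}w_j\le3q,\qquad q\ge\frac{a(\ell)}{12\ell},\qquad \sum_j(\sqrt{w_j}-\sqrt{w_{j-1}})^2=\frac2{LZ}\le\frac1{8m}.\tag{3}$$

Put $\gamma=1/(8\sqrt{3qm})$. Since $\ell\le m$, we have $\gamma\le1/4$. Let $b_j$ be the law of a label that equals $h(x_j)$ with probability $1/2+\gamma$. Set

$$\tilde P(j,y)=w_jb_j(y),\qquad \tilde Q(j,y)=w_{j-1}b_{j-1}(y).$$

Let $P$ and $Q$ be their images under $(j,y)\mapsto(x_j,y)$, so that $Q=f[P]$. Let every source task be $P$, and let the target be either $P$ or $Q$. The sources carry no information about this choice.

We have

$$\sqrt{\tilde P}-\sqrt{\tilde Q}=\sqrt{w_j}\,\big(\sqrt{b_j}-\sqrt{b_{j-1}}\big)+\big(\sqrt{w_j}-\sqrt{w_{j-1}}\big)\sqrt{b_{j-1}}.$$

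By (2) and (3), the first term has squared norm at most $24q\gamma^2=1/(8m)$. By (3), so does the second. Taking images does not increase Hellinger distance, so $\|\sqrt P-\sqrt Q\|_2^2\le1/(2m)$.

The hypotheses $h$ and $h\circ f^{-1}$ are Bayes optimal for $P$ and $Q$ respectively. The two excess errors of a classifier $\psi$ are therefore

$$2\gamma\sum_jw_j\mathbf 1[\psi(x_j)\ne h(x_j)]\qquad\text{and}\qquad2\gamma\sum_jw_{j-1}\mathbf 1[\psi(x_j)\ne h(x_{j-1})].$$

For $j\in J\cap[1,L]$, one of the two indicators equals $1$, and $w_j=w_{j-1}=1/Z$. Using $\ell\le2\sqrt m$, the excess errors sum to at least

$$2\gamma q=\frac14\sqrt{\frac q{3m}}\ge\frac{\sqrt{a(\ell)}}{34\,m^{3/4}}.$$

Now (F3) gives the result. ∎

Thus, if any hypothesis is moved, no amount of source data reduces the target sample below order $\epsilon^{-4/3}$.

## 5 An Upper Bound for Knowledge Transfer across Related Tasks

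Assume from now on that $D<\infty$. Our learner aligns the tasks using their inputs alone. For this it needs a distance under which a transformation that nearly preserves the input distribution also nearly preserves every hypothesis.

**Definition 3.** The family $\mathcal A_L$ consists of the sets $\{h\ne h'\}$ and the sets $\{N_j^{h,g}\ge b\}$, for $h,h'\in\mathbb H$, $g\in\mathcal F$ and integers $1\le j,b\le L$. Let $V_L$ be its VC dimension, and put

$$\|\mu-\nu\|_L=\sup_{A\in\mathcal A_L}|\mu(A)-\nu(A)|.$$

Since $N_j^{h,g}(fx)=N_j^{h\circ f,\,f^{-1}gf}(x)$, the family is invariant under $\mathcal F$. Hence $\|f[\mu]-f[\nu]\|_L=\|\mu-\nu\|_L$. The sets $\{h\neq h'\}$ give $V_L\ge D$. By Sauer's lemma, $\mathcal A_L$ has at most $(L^2+1)(v+1)^{D(L+1)}$ traces on $v$ points. So $V_L=O(DL\log(2DL))$.

**Lemma 1.** *For every distribution $\mu$ on $\mathcal X$, every $h\in\mathbb H$ and every $g\in\mathcal F$,*

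$$\mu(h\ne h\circ g)\le a(L)\Big(\frac1L+\|\mu-g[\mu]\|_L\Big).$$

*Proof.* Let $E=\{h\ne h\circ g\}$ and $N_j=N_j^{h,g}$, so that $N_j(x)=\sum_{i<j}\mathbf 1_E(g^ix)$. Then

$$N_j(x)-N_j(gx)=\mathbf 1_E(x)-\mathbf 1_E(g^jx).$$

For $j\le L$, the function $N_j$ is a sum of at most $a(L)$ indicators of sets in $\mathcal A_L$. Integrating against $\mu$ gives

$$\mu(E)-\mu(g^{-j}E)\le a(L)\,\|\mu-g[\mu]\|_L.$$

Average over $0\le j<L$, and use $\sum_{j<L}\mu(g^{-j}E)=\int N_L\,d\mu\le a(L)$. ∎

Fix $m\ge2$ and $L$, and set

$$k=\lfloor m/2\rfloor,\qquad\eta=C_0\sqrt{\frac{V_L+\log m}m},\qquad r=a(L)\Big(\frac1L+6\eta\Big)+3\eta.$$

By (F1), we can choose the absolute constant $C_0$ so that an empirical distribution of $k$ points is within $\eta$ of its mean, in $\|\cdot\|_L$, with probability at least $1-m^{-2}$.

**Definition 4.** The *aligning learner* splits each sample into two parts of size $k$. Let $\hat\mu_i$ be the empirical distribution of the inputs in the first part of $S_i$. Put

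$$\rho(h,h')=\hat\mu_1(h\ne h'),\qquad B(h,r)=\{h'\in\mathbb H:\rho(h,h')\le r\}.$$

The learner then proceeds in three steps.

1. For each task $i$, it picks $u_i\in\mathcal F$ with $\|u_i[\hat\mu_i]-\hat\mu_1\|_L\le2\eta$, or the identity if there is none. Let $\hat{Er}_i$ denote empirical error on the second part of $S_i$, after $u_i$ is applied to its inputs.
2. It picks $\hat h\in\mathbb H$ minimising $\hat M(h)=\frac1n\sum_{i}\min_{h'\in B(h,r)}\hat{Er}_i(h')$.
3. For task $t$, it picks $h_t\in B(\hat h,2r)$ minimising $\hat{Er}_t$, and outputs $h_t\circ u_t$.

The minima exist because empirical errors take finitely many values. Steps 2 and 3 follow the two-step rule of Ben-David and Borbely (2008), with small balls in place of equivalence classes.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,L\ge1$ and $m\ge2$,*

$$R(n,m)\le C\sqrt{\frac D{nm}}+C\sqrt{\frac{Ds\log(e/s)}m},\qquad s=\min\Big\{1,\ a(L)\Big(\frac1L+\sqrt{\frac{V_L+\log m}m}\Big)\Big\}.$$

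*The second term is read as zero when $s=0$.*

*Proof.* If $s=0$, no hypothesis is moved. By (1), each hypothesis then has the same error on all tasks. Minimising the pooled empirical error gives the bound, by (F1).

Let $s>0$. If $D>m$, then $s=1$ and the bound is trivial. So assume $D\le m$, which gives $s\ge\sqrt{D/m}$. If $n>m$, keep only $m$ tasks, including the task of interest $t$. The first term becomes $C\sqrt D/m$, which the second term absorbs. So we may also assume $n\le m$. We run the aligning learner.

*Alignment.* Let $\mu_i$ be the input marginal of $P_i$. With probability at least $1-1/m$, we have $\|\hat\mu_i-\mu_i\|_L\le\eta$ for all $i$. The complementary event adds at most $1/m$ to the expected excess error, which is again absorbed. Condition on first parts for which these inequalities hold.

By invariance of the distance, $f_1f_i^{-1}$ is an admissible choice in step 1. So the chosen $u_i$ satisfies the stated inequality. Let $Q_i=u_i[P_i]$, with input marginal $\nu_i$. Then

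$$\|\nu_i-\hat\mu_1\|_L\le3\eta,\qquad\|\nu_i-\nu_j\|_L\le6\eta.\tag{4}$$

There are $g_{ij}\in\mathcal F$ with $Q_j=g_{ij}[Q_i]$. By (1), Lemma 1 and (4), every $h\in\mathbb H$ satisfies

$$Er^{Q_i}(h\circ g_{ij})=Er^{Q_j}(h),\qquad\rho(h,h\circ g_{ij})\le r.\tag{5}$$

*Choice of the ball.* Put $\Delta_i=\hat{Er}_i-Er^{Q_i}$, and define

$$U=\sup_h\Big|\frac1n\sum_i\Delta_i(h)\Big|,\qquad W_i=\sup_{\rho(h,h')\le2r}|\Delta_i(h)-\Delta_i(h')|,\qquad\bar W=\frac1n\sum_iW_i .$$

Let $M(h)=\frac1n\sum_i\inf_{B(h,r)}Er^{Q_i}$. On $B(h,r)$, the function $\hat{Er}_i$ is within $W_i$ of $Er^{Q_i}+\Delta_i(h)$. Hence $|\hat M(h)-M(h)|\le U+\bar W$ for every $h$.

By (5) with $j=1$, we have $M(h)\le Er^{Q_1}(h)$. Therefore

$$M(\hat h)\le\mathrm{opt}+2U+2\bar W.\tag{6}$$

*Choice within the ball.* Take any $j$ and any $h'\in B(\hat h,r)$. By (5), the hypothesis $h'\circ g_{tj}$ lies in $B(\hat h,2r)$ and has error $Er^{Q_j}(h')$ on $Q_t$. It follows that $\inf_{B(\hat h,2r)}Er^{Q_t}\le M(\hat h)$.

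Empirical minimisation over this ball loses at most $2W_t$. With (1) and (6), we obtain

$$Er^{P_t}(h_t\circ u_t)=Er^{Q_t}(h_t)\le\mathrm{opt}+2U+2\bar W+2W_t.\tag{7}$$

*Expectations.* Under our conditioning, the transformed second parts are independent samples from the $Q_i$. So $\mathbb EU\le C\sqrt{D/(nm)}$ by (F1).

If $\rho(h,h')\le2r$, then (4) gives $\nu_i(h\ne h')\le\min\{1,2r+3\eta\}\le Cs$. By (F2),

$$\mathbb EW_i\le C(\sqrt{s\xi}+\xi),\qquad\xi=\frac{D\log(e/s)}m .$$

Since $D/m\le s^2$, we have $\xi\le s^2\log(e/s)\le s$. Hence $\xi\le\sqrt{s\xi}$, and (7) gives the theorem. ∎

Together, the two theorems identify exactly when the rate $m^{-1/2}$ can be beaten.

**Corollary 1.** *If $\theta>0$, then $R(n,m)\ge\sqrt{\theta/m}\,/250$ for all $n$ and $m$. If $\theta=0$, then $\sqrt m\,R(n,m)\to0$ as $n,m\to\infty$.*

*Proof.* The first claim is Theorem 1 with $a(\ell)\ge\theta\sqrt m$. For the second, fix $L$ in Theorem 2 and let $n,m\to\infty$. Then $s\to a(L)/L$. Now let $L\to\infty$. ∎

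Under a mild condition, the two theorems also agree quantitatively.

**Definition 5.** The pair $(\mathbb H,\mathcal F)$ is *tame* if there is a $\kappa$ with the following property. For all $v,L\ge1$ and all points $x_1,\dots,x_v$, there are at most $(2vL)^\kappa$ distinct arrays

$$\big(h(g^ix_p)\big)_{1\le p\le v,\ 0\le i\le L},\qquad h\in\mathbb H,\ g\in\mathcal F.$$

From here on, the positive constants $c$ and $C$ may depend on $(\mathbb H,\mathcal F)$. We write $\asymp$ for equality up to such constants.

**Corollary 2.** *For a tame pair and all $n\geq1$ and $m\ge2$, with $\ell=\lceil\sqrt m\rceil$,*

$$c\left(\frac1{\sqrt{nm}}+\frac{\sqrt{a(\ell)}}{m^{3/4}}\right)\le R(n,m)\le C\left(\frac1{\sqrt{nm}}+\frac{\sqrt{a(\ell)}\,\log^{3/4}m}{m^{3/4}}\right).$$

*Proof.* The lower bound is Theorem 1. By tameness, $\mathcal A_L$ has at most $L^2(2vL)^\kappa+(2vL)^{2\kappa}$ traces on $v$ points. So $V_L=O(\log 2L)$. Take $L=\ell$ in Theorem 2. Then $s\le Ca(\ell)\sqrt{\log m/m}$. Also, either $s=0$ or $s\ge m^{-1/2}$, and in the latter case $\log(e/s)\le C\log m$. ∎

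## 6 The Possible Rates for Continual Learning of Related Tasks

Many classes and groups are described by polynomial inequalities. For these, only three rates occur.

**Definition 6.** The pair $(\mathbb H,\mathcal F)$ is *semialgebraic* if the following hold.

- The space $\mathcal X$ is a semialgebraic set.
- The group $\mathcal F$ is a semialgebraic subgroup of some $GL_d(\mathbb R)$, and its action is a semialgebraic map.
- We have $\mathbb H=\{h_\omega:\omega\in\Omega\}$, where $\Omega$ and $\{(\omega,x):h_\omega(x)=1\}$ are semialgebraic.

**Theorem 3.** *Let $(\mathbb H,\mathcal F)$ be semialgebraic, and let $n\ge1$ and $m\ge2$.*

*(a) If no hypothesis is moved, then $R(n,m)\asymp(nm)^{-1/2}$.*

*(b) If an element of finite order moves a hypothesis, then $R(n,m)\asymp m^{-1/2}$.*

*(c) In every other case,*

$$c\Big((nm)^{-1/2}+m^{-3/4}\Big)\le R(n,m)\le C\Big((nm)^{-1/2}+(\log m/m)^{3/4}\Big).$$

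*Proof.* By the Tarski–Seidenberg theorem, $h_\omega(gx)$ is determined by the signs of finitely many fixed polynomials in $(\omega,g,x)$. Call these the defining polynomials, and let $K$ bound their degrees.

An array in Definition 5 is then determined by the signs of $O(vL)$ polynomials of degree at most $KL$ in $(\omega,g)$. A list of $N$ polynomials of degree at most $\delta$ in $z$ variables realises at most $(O(N\delta))^z$ sign vectors (Pollack and Roy, 1993). So the pair is tame, and in particular $D<\infty$.

Case (a) now follows from Corollary 2. In case (b), some periodic orbit contains an alternation, so $\theta>0$. Corollary 1 gives the lower bound, and learning the task alone gives the upper bound.

In case (c) we have $a(1)=1$. By Corollary 2, it suffices to prove that $a$ is bounded.

*Subgroups.* A semialgebraic subgroup of $GL_d(\mathbb R)$ has the same dimension as its Zariski closure (Bochnak et al., 1998, Section 2.8). That closure is a Lie group. The subgroup thus has an interior point in it, and so is open in it. Consequently the subgroup is closed and contains the identity component of its Zariski closure.

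This applies to $\mathcal F$. It also applies to the semialgebraic subgroup $\mathcal F_0$ of elements that move no hypothesis. By assumption, $\mathcal F_0$ contains every element of $\mathcal F$ of finite order.

*Removing the rotating part.* Fix $g\in\mathcal F$ and take its real Jordan decomposition $g=g_eg_hg_u$ (Helgason, 1978, Chapter IX). The three factors are real matrices and commute. The factor $g_e$ is diagonalisable over $\mathbb C$ with eigenvalues of modulus one, $g_h$ is diagonalisable with positive eigenvalues, and $g_u$ is unipotent. Let $\sigma(t)=g_h^tg_u^t$ for $t\in\mathbb R$.

For any polynomial $\pi$ in the matrix entries, there is a finite expansion

$$\pi\big(g_e^i\sigma(t)\big)=\sum_{|\zeta|=1,\ \lambda>0}c_{\zeta,\lambda}(t)\,\zeta^i\lambda^t\qquad(i\in\mathbb Z,\ t\in\mathbb R),$$

with polynomial coefficients $c_{\zeta,\lambda}$. Suppose that $\pi$ vanishes on $\mathcal F$. Taking $i=t=j$ gives $\sum c_{\zeta,\lambda}(j)(\zeta\lambda)^j=0$ for all integers $j$. The numbers $\zeta\lambda$ are distinct and nonzero, so every $c_{\zeta,\lambda}$ vanishes. Taking $i=0$ now gives $\pi(\sigma(t))=0$.

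Thus $\sigma$ is a path through the identity in the Zariski closure of $\mathcal F$. Hence $\sigma(t)\in\mathcal F$ for all $t$, and $g_e=g\,\sigma(-1)\in\mathcal F$.

The closure of the powers of $g_e$ is a compact abelian Lie subgroup of $\mathcal F$. Elements of finite order are dense in such a group. They lie in $\mathcal F_0$, which is closed, so $g_e\in\mathcal F_0$. Therefore

$$h(g^jx)=h(\sigma(j)x)\qquad\text{for all }h\in\mathbb H,\ x\in\mathcal X,\ j\in\mathbb Z.\tag{8}$$

*Counting alternations.* Fix $\omega$ and $x$. Evaluated at $(\omega,\sigma(t),x)$, each defining polynomial has the form $\sum_\lambda c_\lambda(t)\lambda^t$. There are at most $(d+1)^K$ positive bases $\lambda$, and the real polynomials $c_\lambda$ have degree at most $dK$. By repeated use of Rolle's theorem, such a function is identically zero or has fewer than $(d+1)^K(dK+1)$ real zeros.

So there is a set of at most $b$ real numbers such that $t\mapsto h_\omega(\sigma(t)x)$ is constant on each complementary interval. The bound $b$ does not depend on $\omega$, $g$ or $x$. By (8), an alternation between steps $j$ and $j+1$ requires one of these numbers in $[j,j+1]$. Hence $a(L)\le2b$ for all $L$. ∎

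Case (c) gives a precise sense in which a continual learner keeps improving. The error of a task falls like $(nm)^{-1/2}$, as if all the examples had come from that task. This continues until about $\sqrt m$ tasks have been seen, up to logarithms, and then the error levels off.

In terms of sample size, $O(\epsilon^{-4/3}\log(1/\epsilon))$ examples per task and $O(\epsilon^{-2})$ examples in total give expected excess error $\epsilon$ on each task. The remaining examples may all come from one other task, since its sample can be cut into blocks. So the improvement also covers the two-task setting in Theorem 2 of Benavides-Prado and Riddle (2022).

Outside the semialgebraic setting, all intermediate exponents appear.

**Theorem 4.** *For every $\beta\in(1/2,3/4)$, there is a class of finite VC dimension on a countable space, with $\mathcal F=\mathbb Z$, such that for all $n\ge1$ and $m\ge2$,*

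$$c\Big((nm)^{-1/2}+m^{-\beta}\Big)\le R(n,m)\le C\Big((nm)^{-1/2}+m^{-\beta}\log^{3/4}m\Big).$$

The construction and its proof are in Appendix A.

## 7 Examples

**Thresholds.** The functions $\mathbf 1[x\ge\tau]$ under translations fall in case (c). They form a single equivalence class, so the two-step learner reduces to learning the task alone. By Theorem 1 with $n=1$, its worst-case excess error is at least $1/(15\sqrt m)$. The improvement therefore needs a different learner, and cannot come from a sharper analysis of the existing one.

**Halfspaces and ReLU networks.** Take halfspaces in $\mathbb R^p$, or a fixed fully connected ReLU architecture with biases and a thresholded output. These classes are semialgebraic and closed under invertible affine maps of the input. The recalibrations $x_i\mapsto\alpha_ix_i+b_i$ with $\alpha_i>0$ form a torsion-free group, so case (c) applies. It also applies to translations alone. Allowing a coordinate to change sign gives case (b). So does the group of rotations when $p\geq2$.

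**Decision trees.** Take trees with at most $b\geq1$ tests of the form $x_i\le\tau$. Let $\mathcal F$ apply an arbitrary increasing bijection to each coordinate. This group is infinite-dimensional, so Theorem 3 does not cover it.

For each test set $A$, the sets $A$ and $g^{-1}A$ are nested. Hence $\mu(A\triangle g^{-1}A)=|\mu(A)-g[\mu](A)|$. Summing over the tests of a tree gives $\mu(h\ne h\circ g)\le b\,\|\mu-g[\mu]\|$, where the distance uses only the sets $\{h\ne h'\}$. These sets form an invariant VC family. The proof of Theorem 2 therefore applies with this inequality in place of Lemma 1 and with $r=(6b+3)\eta$. It gives the rates of case (c).

## 8 Discussion and Conclusion

The requirement of order $\epsilon^{-2}$ examples is necessary exactly when the alternation density is positive. For semialgebraic pairs, this happens exactly when a transformation of finite order moves a hypothesis. The requirement can fall to about $\epsilon^{-4/3}$, and no further unless the group fixes every hypothesis.

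Three questions remain. First, a factor $\log^{3/4}m$ separates our bounds for tame pairs. Second, we do not know whether Corollary 2 needs tameness. For a general VC class with bounded alternation, Theorem 2 with $L=\lceil m^{1/3}\rceil$ gives $(nm)^{-1/2}+m^{-2/3}$ up to logarithms, against a lower bound with exponent $3/4$. Third, our constants depend on the whole pair $(\mathbb H,\mathcal F)$, so bounds in terms of $d_{max}$ may be better at moderate accuracy. It would be useful to obtain both gains with one learner. We have also made no attempt to limit memory or computation.

## Appendix A

We prove Theorem 4. Put $\alpha=3-4\beta\in(0,1)$. By Corollary 2, it suffices to construct a tame pair with $a(L)\asymp L^\alpha$. Let $K=8/(1-\alpha)$, and fix an integer $q$ with $(1-\alpha)(q-1)\ge7$.

**Lemma 2.** *For every sufficiently large $M$, there is a set $B_M\subseteq\{1,\dots,M\}$ such that:*

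*(i) $|B_M|\ge M^\alpha/2$;*

*(ii) every arithmetic progression with $L$ distinct terms contains at most $KL^\alpha$ elements of $B_M$;*

*(iii) no $q\times q$ matrix of rank at most $3$ has all its entries in $B_M$ and at least $q(q-1)$ distinct entries.*

*Proof.* Include each element independently with probability $M^{\alpha-1}$. We show that each property fails with probability tending to zero. For (i), this is Chebyshev's inequality.

For (ii), it suffices to consider the at most $M^3$ progressions inside $\{1,\dots,M\}$. One of length $L$ contains at least $y=\lceil KL^\alpha\rceil$ chosen elements with probability at most

$$\Big(\frac{eLM^{\alpha-1}}y\Big)^y\le\Big(\frac12\Big(\frac LM\Big)^{1-\alpha}\Big)^y.$$

This is at most $M^{-4}$ if $L\le\sqrt M$, and at most $2^{-M^{\alpha/2}}$ otherwise. A union bound applies.

For (iii), a matrix of rank at most $3$ is determined by three rows that span its row space together with three columns that span its column space. So there are at most $q^6M^{6q}$ such matrices with entries in $\{1,\dots,M\}$. One with at least $q(q-1)$ distinct entries has all of them chosen with probability at most $M^{-7q}$. A union bound applies again. ∎

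*Proof of Theorem 4.* Let $M_0$ be large enough for Lemma 2, and let $\mathcal X=\{M\in\mathbb Z:M\ge M_0\}\times\mathbb Z$. An integer $t$ acts by $(M,x)\mapsto(M,x+t)$. The hypotheses are

$$h_{M,y}(M',x)=\mathbf 1[M'=M\text{ and }x+y\in B_M],\qquad M\ge M_0,\ y\in\mathbb Z.$$

*Alternations.* By (ii), $a(L)\le2K(L+1)^\alpha$. Also by (ii), a run of consecutive integers in $B_M$ has length at most $K^{1/(1-\alpha)}$. By (i), the set $B_M$ therefore has at least $cM^\alpha$ maximal runs. Following $h_{M,0}$ along $(M,0),\dots,(M,M)$ gives $a(M)\ge cM^\alpha$. Thus $a(L)\asymp L^\alpha$.

*Translates.* We claim that the translates of $B_M$ have VC dimension at most $D_0=q+\lceil3\log_2q\rceil$. Suppose that a larger set is shattered, and fix $q$ of its points $x_1,\dots,x_q$. Then more than $q^3$ values of $y$ satisfy $x_p+y\in B_M$ for all $p$.

Choose $y_1,\dots,y_q$ among these values so that all sums $x_p+y_j$ are distinct. This can be done greedily, because each step excludes at most $q^3$ values. The matrix $(x_p+y_j)$ contradicts (iii), which proves the claim.

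*Tameness.* Consider the functions on $\mathcal X\times\mathbb Z$ given by

$$\big((M',x),i\big)\mapsto h_{M,y}(M',x+it),$$

indexed by $(M,y,t)$. By Sauer's lemma, the pair is tame if this class has finite VC dimension.

Let $T$ be a nonempty finite shattered set. The all-ones pattern forces its points to share one value $M$. Every nonempty subset of $T$ is then cut out by a function with that $M$. So we may write the points of $T$ as pairs $(x,i)$, and the parameters as pairs $(y,t)$.

By the claim, at most $D_0$ points of $T$ share a value of $i$. Hence there is a subset $T'$ of size $v\ge|T|/D_0$ whose values of $i$ are distinct. It remains to bound $v$, and we may assume $v\ge q$.

Fix $q$ points $(x_p,i_p)$ of $T'$, and put

$$\lambda_p(y,t)=x_p+y+i_pt.$$

Any two of these $q$ forms determine $(y,t)$. For each of the $2^{v-q}$ subsets of $T'$ containing the fixed points, choose a parameter that cuts it out. At each chosen parameter, all the $\lambda_p$ lie in $B_M$.

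Two of the $\lambda_p$ can coincide for at most $q^2$ values of $t$. For fixed $t$, the claim and Sauer's lemma show that varying $y$ cuts out at most $(v+1)^{D_0}$ subsets of $T'$. Discard the chosen parameters at which a coincidence occurs. At least $2^{v-q}-q^2(v+1)^{D_0}$ remain.

Suppose that more than $q^6$ remain. Select $q$ of them in turn. At each step, let $Y$ be the set of at most $q^2$ values already taken by the forms. At most $q^2|Y|^2\le q^6$ parameters have two of their values in $Y$. So we can always select one that contributes at least $q-1$ new values.

The resulting matrix $(x_p+y_j+i_pt_j)_{p,j}$ has rank at most $3$ and contradicts (iii). Therefore

$$2^{v-q}\le q^2(v+1)^{D_0}+q^6 .$$

This bounds $v$, and hence $|T|$, in terms of $\alpha$ alone. The pair is tame, and Corollary 2 completes the proof. ∎
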